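# Least Trimmed Quantile Regression at All Quantile Levels: Uniform Consistency and a Cube-Root Transition

Claude

*Autonomous unpublished manuscript*

**Abstract**

The least trimmed quantile regression estimator is known to be weakly consistent at a fixed level $\tau$, under moment conditions and on a compact parameter space. For linear models with an intercept, continuous unimodal error densities, errors independent of the covariates, and a positive trimming fraction, it is shown to be strongly consistent uniformly over all $0<\tau<1$. Apart from identifiability, nothing more is required. If the error density is positive and continuously differentiable and the covariates have second moments and satisfy a small-ball condition, a finite-sample bound holds at all levels simultaneously, with explicit dependence on the dimension and on the fraction of outliers. Under these conditions, for fixed dimension and no outliers, the uniform error has exact order $n^{-1/3}$. The estimator is then asymptotically normal along levels $\tau_n$ if and only if $n\{\tau_n(1-\tau_n)\}^3\to\infty$, and the remaining limit laws are identified.

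*Key words:* Quantile regression, Trimming, Uniform consistency, Extreme quantile levels, Cube-root asymptotics

## 1. Introduction

Let the observations $(x_i,y_i)\in\mathbb R^p\times\mathbb R$ follow the linear model

$$y_i=x_i^T\beta^0+\varepsilon_i,\qquad i=1,\ldots,n, \tag{1}$$

where $x_{i1}=1$. For $0<\tau<1$, write $\rho_\tau(e)=e(\tau-1\{e<0\})$ and $\bar\tau=\tau(1-\tau)$. The least trimmed quantile regression (LTQR) estimator of Neykov, Čížek, Filzmoser and Neytchev (2012) is any global minimizer

$$\hat\beta_n(\tau)\in\arg\min_{\beta\in\mathbb R^p}Q_{n,k}(\beta),\qquad Q_{n,k}(\beta)=\min_{I\subset\{1,\ldots,n\},\,|I|=k}\ \sum_{i\in I}\rho_\tau(y_i-x_i^T\beta). \tag{2}$$

A minimizer exists because $Q_{n,k}$ is a minimum of finitely many nonnegative convex piecewise linear functions. Throughout, $k/n$ approaches a constant $\lambda\in(0,1)$.

Neykov et al. (2012, Theorem 2) show that $\hat\beta_n(\tau)$ converges in probability to a vector $\beta^*(\tau)$ which differs from $\beta^0$ only in the intercept. Their result concerns one fixed $\tau$ and a fixed dimension. It requires a compact parameter space and moments of order greater than one, and it gives no rate.

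More is known for symmetric losses. The choice $\tau=1/2$ gives the least trimmed absolute deviations (LTA) estimator, whose asymptotics in the location model are due to Tableman (1994). Hössjer (1994) developed normal limit theory under symmetric errors for regression estimators based on ordered absolute residuals; see also Hawkins and Olive (1999). Least trimmed squares and other smooth trimmed losses are treated by Víšek (2006), Čížek (2008) and Zuo (2022). Pensia et al. (2020) give finite-sample bounds for least trimmed squares after filtering the covariates, and You and Liu (2026) study the robustness of trimmed risks on unbounded parameter spaces. To our knowledge, none of this work describes LTQR as $\tau$ approaches 0 or 1. For untrimmed quantile regression, that region is governed by the tails of the errors (Chernozhukov, 2005).

We show that trimming changes this behavior. The LTQR estimator converges almost surely, uniformly on the whole interval $(0,1)$, without moments or compactness. Under the additional smoothness and second-moment conditions of Section 4, its error in fixed dimension has order

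$$\min\{(n\bar\tau)^{-1/2},\,n^{-1/3}\},$$

and its limit law changes from normal to non-normal at $\bar\tau\asymp n^{-1/3}$.

Several features of this result have precedents for other estimators. Cube-root limits for least median of squares are due to Davies (1990) and Kim and Pollard (1990). Transitions between normal and cube-root limits occur for the Laplace-type estimators of Jun et al. (2015). Mukherjee et al. (2021) obtain cube-root bounds in growing dimension, up to logarithms, for the maximum score estimator.

Section 2 rewrites the objective function in a form that remains meaningful at $\tau=0$ and $\tau=1$. Section 3 gives a bound on the effect of outliers that does not depend on $\tau$. The main results are in Section 4, an example is in Section 5, and Section 6 concludes. The proofs follow the conclusions.

## 2. The trimmed objective as a saddle function

For $a_1,\ldots,a_n\ge0$, the concave function $w\mapsto kw-\sum_i(w-a_i)^+$ is maximized at the $k$th smallest $a_i$. Its maximum is the sum of the $k$ smallest $a_i$. This is a standard identity; see Ogryczak and Tamir (2003). For $\tau\in[0,1]$ and $w\ge0$, define

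$$K_{\tau,w}(e)=\int_0^w1\{-\tau s\le e\le(1-\tau)s\}\,ds. \tag{3}$$

If $0<\tau<1$, then $K_{\tau,w}(e)=(w-\rho_\tau(e)/\bar\tau)^+$, and therefore

$$\frac{Q_{n,k}(\beta)}{n\bar\tau}=\max_{w\ge0}\Big\{\frac kn\,w-\frac1n\sum_{i=1}^nK_{\tau,w}(y_i-x_i^T\beta)\Big\}. \tag{4}$$

The graph of $K_{\tau,w}$ is a triangle of height $w$. It rises over a length $\tau w$ and falls over a length $(1-\tau)w$. Its boundedness will make moment conditions unnecessary. As $\tau\to0$, the rising side becomes a jump, which produces the cube-root rate.

Let the errors have distribution function $F$ and density $f$, and put $H(t,w,\tau)=EK_{\tau,w}(\varepsilon-t)$. With subscripts denoting partial derivatives, for continuous $f$ we have

$$H_w=F(t+(1-\tau)w)-F(t-\tau w),\qquad H_t=\int_0^w\{f(t+(1-\tau)s)-f(t-\tau s)\}\,ds. \tag{5}$$

## 3. Robustness uniformly in the quantile level

Let $\mathcal N(X)$ be the largest number of the $x_i$ contained in a proper linear subspace. The breakdown argument of Neykov et al. (2012) gives a bound that grows like $1/\min(\tau,1-\tau)$, and they suggest that the maximum bias may diverge at extreme levels. In a model with an intercept, this does not happen.

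**Proposition 1.** *Fix a sample with $x_{i1}=1$, and let $0\le m\le\min\{n-k,\,k-\mathcal N(X)-1\}$. One bounded set contains all LTQR estimates, for all $\tau\in(0,1)$ and all replacements of at most $m$ observations.*

## 4. Consistency, rates and limit laws of the LTQR estimator

Consistency requires two assumptions.

**Assumption X.** The pairs $(x_i,\varepsilon_i)$ are independent copies of $(x,\varepsilon)$, the error $\varepsilon$ is independent of $x$, and $P(x^Tv=0)<1$ for every $v\ne0$.

**Assumption U.** The density $f$ is continuous and unimodal, that is, first nondecreasing and then nonincreasing. Its modal interval $\{f=\max f\}$ has probability less than $\lambda$.

The proof of Neykov et al. (2012) also uses independence of $\varepsilon$ and $x$. The condition on the modal interval holds whenever the mode is unique. Some such condition is needed, because the population intercept is not unique when that interval has probability greater than $\lambda$.

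**Lemma 1.** *Under Assumption U, for each $\tau\in[0,1]$ there is exactly one pair $(\mu_\tau,w_\tau)$ such that*

$$\mu_\tau\ \text{maximizes}\ H(\cdot,w_\tau,\tau),\qquad H_w(\mu_\tau,w_\tau,\tau)=\lambda. \tag{6}$$

*This pair is continuous on $[0,1]$, and $H(\cdot,w_\tau,\tau)$ is unimodal with a unique maximizer. Put $l_\tau=\mu_\tau-\tau w_\tau$ and $u_\tau=\mu_\tau+(1-\tau)w_\tau$. Then*

$$F(\mu_\tau)-F(l_\tau)=\tau\lambda,\qquad F(u_\tau)-F(\mu_\tau)=(1-\tau)\lambda, \tag{7}$$

*and $w_\tau f(\mu_\tau)=\lambda$ for $\tau\in\{0,1\}$. For $0<\tau<1$, the minimum of $\int_B\rho_\tau(e-t)\,dF(e)$ over $t\in\mathbb R$ and sets $B$ of probability $\lambda$ is attained at $(\mu_\tau,[l_\tau,u_\tau])$, and at no other value of $t$.*

The last statement and (7) show that $\mu_\tau$ is the constant $\mu^*(\tau)$ of Neykov et al. (2012). Their limit is thus $\beta^*(\tau)=\beta^0+\mu_\tau e_1$, where $e_1=(1,0,\ldots,0)^T$.

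To let the dimension grow, we use the small-ball condition

$$P(|x^Tv|\ge\nu\|v\|)\ge\nu\qquad\text{for all }v\in\mathbb R^p. \tag{8}$$

For a fixed law of $x$ and any norm, Assumption X implies (8) for some $\nu\in(0,1]$. Otherwise there would be unit vectors $v_m$ with $x^Tv_m\to0$ in probability, and a limit point $v$ would satisfy $x^Tv=0$ almost surely.

A sample is called *$\alpha$-contaminated* if at most $\alpha n$ of its observations have been replaced by arbitrary points with $x_{i1}=1$. The replacements may depend on the whole sample.

**Theorem 1.** *Let Assumptions X and U hold and $k/n\to\lambda\in(0,1)$. Let the sample be $\alpha_n$-contaminated, where $\alpha_n\to0$. Then, for any norm and every choice of minimizers in (2),*

$$\sup_{0<\tau<1}\|\hat\beta_n(\tau)-\beta^*(\tau)\|\to0\qquad\text{almost surely}.$$

*The conclusion remains true if the dimension, the law of $x$ and the norm depend on $n$, provided that $p=o(n)$ and (8) holds with a fixed $\nu>0$.*

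Trimming is essential here. If $k=n$ and the design has full rank, Proposition 1 shows that $\hat\beta_n(\cdot)$ is bounded. The target intercept $\beta_1^0+F^{-1}(\tau)$ is then unbounded whenever the errors are.

Rates require one more assumption.

**Assumption S.** The density $f$ is positive and continuously differentiable on $\mathbb R$, and $\Sigma=Exx^T$ is finite.

Under Assumption S we always take $\|v\|=(v^T\Sigma v)^{1/2}$. The Euclidean norm is denoted by $|v|$.

**Theorem 2.** *Let Assumptions X, U and S and condition (8) hold, and let $|k-\lambda n|\le p+1$ with $\lambda\in(0,1)$. There are constants $c_0,C>0$, depending only on $F$, $\lambda$ and $\nu$, with the following property. If $z\ge1$ and $(p+z)/n+\alpha\le c_0$, then with probability at least $1-e^{-z}$,*

$$\|\hat\beta_n(\tau)-\beta^*(\tau)\|\le C\min\left\{\Big(\frac{p+z+\log\log(1/\bar\tau)}{n\bar\tau}\Big)^{1/2},\ \Big(\frac{p+z}{n}\Big)^{1/3}\right\}+C\sqrt\alpha \tag{9}$$

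*simultaneously for all $\tau\in(0,1)$, all $\alpha$-contaminations and all minimizers. For a single nonrandom $\tau$, the term $\log\log(1/\bar\tau)$ can be omitted.*

No moment of the errors is assumed. A bias of order $\sqrt\alpha$ is familiar for estimators that depend only on residuals (cf. Yohai and Zamar, 1993). In (9), its constant does not depend on $\tau$.

To describe the limit laws, let $h_\tau$, $g_\tau$ and $j_\tau$ be the values of $-H_{tt}$, $H_{tw}$ and $H_{ww}$ at $(\mu_\tau,w_\tau,\tau)$. Explicitly,

$$h_\tau=\frac{f(\mu_\tau)-f(l_\tau)}{\tau}+\frac{f(\mu_\tau)-f(u_\tau)}{1-\tau},\quad g_\tau=f(u_\tau)-f(l_\tau),\quad j_\tau=(1-\tau)f(u_\tau)+\tau f(l_\tau).$$

The first fraction is read as $w_0f'(\mu_0)$ at $\tau=0$, and the second as $-w_1f'(\mu_1)$ at $\tau=1$. The proof of Lemma 1 shows that $h_\tau>0$ on all of $[0,1]$, so no separate nondegeneracy assumption is needed. With $\bar x=Ex$, put

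$$\Gamma_\tau=h_\tau\Sigma+\frac{g_\tau^2}{j_\tau}\bar x\bar x^T,\qquad\Omega_\tau=\lambda\Sigma+\bar\tau\lambda(1-\lambda)\frac{g_\tau^2}{j_\tau^2}\bar x\bar x^T.$$

For $\gamma\ge0$, define

$$\varphi_\gamma(s)=\begin{cases}s^2/\gamma-|s|^3/(3\gamma^2),&|s|<\gamma,\\ |s|-\gamma/3,&|s|\ge\gamma.\end{cases}$$

**Theorem 3.** *Let Assumptions X, U and S hold, with $p$ and the law of $(x,\varepsilon)$ fixed and no contamination. Let $|k-\lambda n|\le p+1$ with $\lambda\in(0,1)$, and let $\tau=\tau_n\in(0,1)$ converge to $\tau_0\in[0,1]$.*

*(i) If $n\bar\tau^3\to\infty$, then, with $\chi_i=1\{l_\tau\le\varepsilon_i\le u_\tau\}$,*

$$\hat\beta_n(\tau)-\beta^*(\tau)=\frac{\Gamma_\tau^{-1}}n\sum_{i=1}^n\Big[x_i\chi_i\frac{\tau-1\{\varepsilon_i\le\mu_\tau\}}{\bar\tau}-\frac{g_\tau}{j_\tau}\bar x(\chi_i-\lambda)\Big]+o_P\big((n\bar\tau)^{-1/2}\big), \tag{10}$$

*and $\sqrt{n\bar\tau}\,\{\hat\beta_n(\tau)-\beta^*(\tau)\}\Rightarrow N(0,\Gamma_{\tau_0}^{-1}\Omega_{\tau_0}\Gamma_{\tau_0}^{-1})$.*

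*(ii) If $n^{1/3}\bar\tau\to\kappa\in[0,\infty)$, so that $\tau_0\in\{0,1\}$, then*

$$n^{1/3}\{\hat\beta_n(\tau)-\beta^*(\tau)\}\Rightarrow V=\arg\max_{b\in\mathbb R^p}\{G(b)-\tfrac12b^T\Gamma_{\tau_0}b\}.$$

*Here $G$ is the continuous centered Gaussian process with $G(0)=0$ and*

$$E\{G(b)-G(b')\}^2=\lambda w_{\tau_0}\,E\varphi_{\kappa w_{\tau_0}}\big(x^T(b-b')\big). \tag{11}$$

*The maximizer $V$ is almost surely unique and has a Lebesgue density. It satisfies $P(|V|>R)\le Ce^{-cR^3}$ for some $c,C>0$ and all $R>0$.*

Since $\Sigma e_1=\bar x$, the limiting covariance of the slopes in (i) is $\lambda h_{\tau_0}^{-2}$ times the inverse covariance matrix of the nonconstant covariates. For symmetric errors and $\tau=1/2$, this recovers the known LTA variance formula (Tableman, 1994; Hawkins and Olive, 1999).

**Corollary 1.** *Assume the conditions of Theorem 3 on the data and on $k$, and let $a\ne0$.*

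*(a) Both $n^{1/3}\sup_{0<\tau<1}|a^T\{\hat\beta_n(\tau)-\beta^*(\tau)\}|$ and its reciprocal are bounded in probability.*

*(b) For an arbitrary sequence $\tau_n\in(0,1)$, the variable $a^T\hat\beta_n(\tau_n)$ converges in law to $N(0,1)$ after some nonrandom centering and scaling if and only if $n\bar\tau_n^3\to\infty$.*

## 5. Example

Let the errors be standard Cauchy. The moment condition of Neykov et al. (2012) excludes this law, but it satisfies our conditions on $f$. By (7) and the addition formula for the tangent,

$$(1-\tau)w_\tau=\frac{1+\mu_\tau^2}{\cot((1-\tau)\pi\lambda)-\mu_\tau},\qquad\tau w_\tau=\frac{1+\mu_\tau^2}{\cot(\tau\pi\lambda)+\mu_\tau}.$$

Hence

$$\mu_\tau=(1-\tau)\cot((1-\tau)\pi\lambda)-\tau\cot(\tau\pi\lambda).$$

For $\lambda=1/2$, the endpoint values are $\mu_0=-2/\pi$ and $\mu_1=2/\pi$. Further,

$$w_0=\frac\pi2+\frac2\pi,\qquad h_0=\frac{3\pi^2-4}{\pi(\pi^2+4)},\qquad h_{1/2}=\frac2\pi.$$

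Take one nonconstant covariate, of unit variance. At $\tau=1/2$, the slope estimate has asymptotic variance $\pi^2/(2n)$. At $\tau_n=n^{-1/4}$ it is still asymptotically normal, with asymptotic variance $n^{-3/4}/(2h_0^2)$. At $\tau_n=n^{-1/2}$, and even at $\tau_n=e^{-n}$, it converges at rate $n^{-1/3}$, with the non-normal limit of Theorem 3(ii) for $\kappa=0$.

## 6. Summary and conclusions

With a positive trimming fraction and Assumptions X and U, the LTQR estimator is strongly consistent at all levels simultaneously. Under Assumption S, in fixed dimension and without contamination, its uniform rate is exactly $n^{-1/3}$. Normal approximation then holds exactly when the distance from $\tau$ to the endpoints is of larger order than $n^{-1/3}$.

The results concern global minimizers and errors independent of the covariates. We have not proved that the dependence of (9) on $p$ and $\alpha$, or its iterated logarithm, is optimal.

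## Proofs

Write $\bar f=\max f$. The empirical measure of the original pairs $(x_i,\varepsilon_i)$ is $P_n$. That of the pairs $(x_i,y_i-x_i^T\beta^0)$ after contamination is $P_n'$. Outer probability is used where necessary, and $c,C$ denote positive constants that may change from line to line. The reflection $(\tau,y,\beta)\mapsto(1-\tau,-y,-\beta)$ preserves the problem.

**Proof of Proposition 1:** By reflection, let $\tau\le1/2$. Denote the range of the original responses by $Y$. At least $k$ original observations remain, so the constant fit at the smallest original response has $Q_{n,k}\le\tau kY$.

Since $\rho_\tau(e)\ge\tau|e|$, every observation retained by an optimal fit has absolute residual at most $kY$. At least $k-m>\mathcal N(X)$ of these observations are original, and their covariates span $\mathbb R^p$. The estimate therefore lies in one of finitely many bounded polyhedra, which depend neither on $\tau$ nor on the replacements. □

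**Proof of Lemma 1:** *Step 1: maximization in $t$.* Fix $w\ge\underline w:=\lambda/\bar f$. The function $K_{\tau,w}$ is log-concave, and the convolution of a unimodal density with a log-concave density is unimodal (Ibragimov, 1956). Thus $H(\cdot,w,\tau)$ is unimodal. It is continuous and vanishes at infinity, so its maximizers form a nonempty compact interval.

Let $t$ be a maximizer, and put $l=t-\tau w$ and $u=t+(1-\tau)w$. The density is not constant on $[l,u]$. If it were, the constant would be less than $\bar f$, because the modal interval is shorter than $\underline w$. Translating $[l,u]$ until it touches the modal interval would then strictly increase $H$.

By (5), the equation $H_t=0$ says that $f$ has the same mean $d$ on $[l,t]$ and on $[t,u]$. A mean over a single point is the value there.

Let $0<\tau<1$, and suppose by reflection that some mode is at least $t$. Then $f(l)\le d\le f(t)$. If $f(u)\ge d$, unimodality gives $f\ge d$ on $[t,u]$, and so $f=d$ there. In particular $f(t)=d$, which forces $f=d$ on $[l,t]$ as well. This was excluded, so $f(u)<d$. Hence

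$$-H_{tt}=\frac{f(t)-f(l)}\tau+\frac{f(t)-f(u)}{1-\tau}>0.$$

Let $\tau=0$. Then $f(t)=d$, and $f$ takes values both above and below $d$ on $[t,t+w]$. It follows that $f$ is nondecreasing near $t$ and that $f(t+w)<f(t)$. Thus $H_t=F(t+w)-F(t)-wf(t)$ is strictly decreasing near the maximizer. Under Assumption S, $H_{tt}=f(t+w)-f(t)-wf'(t)<0$. The case $\tau=1$ is symmetric.

In every case the interval of maximizers is a single point $t(w)$. By uniqueness, $t(w)$ is continuous in $w$.

*Step 2: existence.* The continuous function $w\mapsto H_w(t(w),w,\tau)$ is at most $\lambda$ at $\underline w$. Choose an interval $[a,b]$ of probability $\lambda'>\lambda$. Since $H_w$ is nondecreasing in its second argument,

$$wH_w(t(w),w,\tau)\ge H(t(w),w,\tau)\ge H(a+\tau(b-a),w,\tau)\ge\lambda'(w-b+a).$$

The right side exceeds $\lambda w$ for all $w\ge W$, where $W$ does not depend on $\tau$. Therefore (6) has a solution, and every solution has $\underline w\le w\le W$. At a solution the common mean is $d=\lambda/w$. This gives (7) and the identity at $\tau\in\{0,1\}$.

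*Step 3: uniqueness and continuity.* Since $H$ is convex in $w$, solutions of (6) are saddle points of $\lambda w-H(t,w,\tau)$. Saddle points form a product set, so Step 1 shows that all solutions have the same $t$.

For $\tau\in\{0,1\}$, this determines $w=\lambda/f(t)$. For $0<\tau<1$, note that $\{f>0\}$ is an interval. Enlarging an interval of probability $\lambda$ at both ends therefore strictly increases its probability, and $w$ is again unique.

All intervals of probability $\lambda$ and length at most $W$ lie in one compact set. Conditions (6) are preserved under limits, so uniqueness implies continuity in $\tau$.

*Step 4: the population minimum.* We have $\rho_\tau/\bar\tau\ge w_\tau-K_{\tau,w_\tau}$ and $K_{\tau,w_\tau}\geq0$. For any $B$ of probability $\lambda$, it follows that

$$\bar\tau^{-1}\int_B\rho_\tau(e-t)\,dF(e)\ge\lambda w_\tau-H(t,w_\tau,\tau)\ge\lambda w_\tau-H(\mu_\tau,w_\tau,\tau).$$

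The second inequality is strict unless $t=\mu_\tau$. Both are equalities at $t=\mu_\tau$ and $B=[l_\tau,u_\tau]$. □

**Proof of Theorem 1:** It suffices to treat $\tau\le1/2$. Suppressing $\tau$ in the notation, put $\hat v=\hat\beta_n(\tau)-\beta^*(\tau)$ and

$$L_n(v,w)=\frac knw-P_n'K_{\tau,w}(\varepsilon-\mu_\tau-x^Tv),\qquad L(v,w)=\lambda w-EH(\mu_\tau+x^Tv,w,\tau).$$

By (4), $\hat v$ minimizes $S_n(v)=\max_{w\ge0}L_n(v,w)$.

Let $\mathcal S$ be the class of slabs $\{a\le\varepsilon-x^Tv\le b\}$, and set

$$D_n=|k/n-\lambda|+\sup_{B\in\mathcal S}|P_n'(B)-P(B)|.$$

By (3), $|L_n(v,w)-L(v,w)|\le wD_n$ for all $v,w,\tau$. The Vapnik–Chervonenkis (VC) dimension of $\mathcal S$ is $O(p)$, so $E\sup_{\mathcal S}|P_n-P|\le C\sqrt{p/n}$. The bounded differences inequality then gives, with probability at least $1-e^{-z}$,

$$D_n\le|k/n-\lambda|+\alpha+C\sqrt{(p+z)/n} \tag{12}$$

for all $\alpha$-contaminations. Taking $z=2\log n$ and using the Borel–Cantelli lemma, we get $D_n\to0$ almost surely.

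Fix $\eta\in(0,1)$. By Lemma 1 and compactness,

$$c_\eta=\min_{\tau\in[0,1]}\{F(u_\tau+\eta)-F(l_\tau-\eta)\}-\lambda>0.$$

If $\varepsilon\in[l_\tau-\eta,u_\tau+\eta]$, then $\rho_\tau(\varepsilon-\mu_\tau+\eta)/\bar\tau\le w_\tau+4\eta$. When $D_n\le c_\eta$, at least $k$ observations have this property. In that case $L_n(-\eta e_1,\cdot)$ has a maximizer in $[0,W+4]$.

Also, $K_{\tau,w}(e+\eta)\ge K_{\tau,w}(e)-2\eta$. Hence, for all $w$,

$$L(-\eta e_1,w)\le L(0,w)+2\eta\le L(0,w_\tau)+2\eta.$$

Combining these facts with $L_n(\hat v,w_\tau)\le S_n(\hat v)\le S_n(-\eta e_1)$, we obtain

$$L(\hat v,w_\tau)-L(0,w_\tau)\le2\eta+(2W+4)D_n.$$

For $s\geq0$, let

$$\xi(s)=\inf_{\tau\in[0,1]}\ \inf_{|t|\ge s}\{H(\mu_\tau,w_\tau,\tau)-H(\mu_\tau+t,w_\tau,\tau)\}.$$

This function is nondecreasing. By unimodality, the inner infimum is attained at $t=s$ or $t=-s$. Lemma 1 and compactness therefore give $\xi(s)>0$ for $s>0$. Condition (8) now yields

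$$\nu\,\xi(\nu\|\hat v\|)\le2\eta+(2W+4)D_n\qquad\text{whenever }D_n\le c_\eta, \tag{13}$$

simultaneously in $\tau$. Let $n\to\infty$ and then $\eta\to0$. □

From now on Assumption S is in force.

**Lemma 2.** *The functions $h_\tau$ and $j_\tau$ are continuous and positive on $[0,1]$. Uniformly in $\tau\in[0,1]$ and $t\in\mathbb R$,*

$$|\mu_\tau-\mu_0|\le C\tau,\qquad H(\mu_\tau,w_\tau,\tau)-H(\mu_\tau+t,w_\tau,\tau)\ge c\min(t^2,1).$$

**Proof of Lemma 2:** The expressions (5) are continuously differentiable in $(t,w,\tau)\in\mathbb R^3$. Positivity of $h_\tau$ was shown in Step 1 of the proof of Lemma 1, and $j_\tau>0$ because $f>0$.

At $(\mu_\tau,w_\tau,\tau)$, the Jacobian of $(H_t,H_w-\lambda)$ in $(t,w)$ has determinant $-h_\tau j_\tau-g_\tau^2<0$. By the implicit function theorem, the continuous curve $(\mu_\tau,w_\tau)$ is continuously differentiable on $[0,1]$. This gives the first inequality. The second follows from Taylor's formula for small $|t|$, uniformly in $\tau$, and from the positivity of $\xi$ for the other values of $t$. □

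For an interval $I$ of length $|I|=\gamma>0$, let $U_I(e)=\gamma^{-1}\int_I1\{e\ge t\}\,dt$. This function is nondecreasing, takes values in $[0,1]$, and is $\gamma^{-1}$-Lipschitz. Direct integration gives

$$\int\{U_I(e+s)-U_I(e)\}^2de=\varphi_\gamma(s)\le\min(s^2/\gamma,|s|). \tag{14}$$

By independence, it follows that

$$P\{U_I(\varepsilon-x^Tv)-U_I(\varepsilon-x^Tv')\}^2\le\bar f\min(\|v-v'\|^2/\gamma,\ \|v-v'\|). \tag{15}$$

These functions enter through the decomposition

$$K_{\tau,w}(e-\mu_\tau)=w\{U_{I^-}(e)-U_{I^+}(e)\},\quad I^-=[\mu_\tau-\tau w,\mu_\tau],\quad I^+=[\mu_\tau,\mu_\tau+(1-\tau)w]. \tag{16}$$

Define

$$A(I,\delta)=\sup_{\|v\|\le\delta}\big|(P_n-P)\{U_I(\varepsilon-x^Tv)-U_I(\varepsilon)\}\big|.$$

**Lemma 3.** *Let $z\ge1$ and $q=(p+z)/n$. Let $I$ have length $\gamma$, where $0<\gamma,\delta\le R$. Each of the following holds with probability at least $1-e^{-z}$, with $C$ depending only on $\bar f$ and $R$:*

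*(a) $A(I,\delta)\le C\{\sqrt{q\min(\delta^2/\gamma,\delta)}+q\gamma^{-1/2}\}$;*

*(b) $\sup_{J\subset I}|J|\,A(J,\delta)\le C\sqrt\gamma\,(\delta\sqrt q+q)$;*

*(c) $\sup_{J\subset I}A(J,\delta)\le C\{\sqrt{q(\delta+\gamma)}+q^{2/3}\}$.*

*The suprema are over subintervals of positive length.*

**Proof of Lemma 3:** We use Talagrand's inequality in the following form (Boucheron et al., 2013, Chapter 12). Let $T=\sup_\phi|(P_n-P)\phi|$ over a separable class with $|\phi|\le1$ and $P\phi^2\le s^2$. Then, with probability at least $1-e^{-u}$,

$$T\le2ET+C(s\sqrt{u/n}+u/n).$$

(a) Put $\sigma^2=\min(\delta^2/\gamma,\delta)$, and let $M\ge1$ be the least integer with $2^{-M}\le\gamma$. For $1\le m\le M$, choose a $2^{-m}\delta$-net $N_m$ of the ball $\{\|v\|\le\delta\}$ with at most $e^{2pm}$ points. Put $N_0=\{0\}$, and link each point of $N_m$ to a nearest point of $N_{m-1}$.

By (15), the increment of $U_I(\varepsilon-x^Tv)$ along such a link has second moment at most $C2^{-m}\sigma^2$. Apply Bernstein's inequality with $u_m=2pm+m+z+1$ and take a union bound. Outside an event of probability $e^{-z}/2$, every centered empirical increment at every level $m$ is at most

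$$C(2^{-m/2}\sigma\sqrt{mq}+mq)$$

in absolute value. The sum over the levels is at most $C(\sigma\sqrt q+M^2q)$.

It remains to bound the supremum of the centered increments within distance $2^{-M}\delta$ of each point of $N_M$. By symmetrization and contraction, each such supremum has expectation at most

$$4\gamma^{-1}2^{-M}\delta\sqrt{p/n}\le4\delta\sqrt q\le C\sigma\sqrt q.$$

Here we used $E|\Sigma^{-1/2}x|^2=p$. Talagrand's inequality with $u=u_M$ bounds all these suprema by $C(\sigma\sqrt q+Mq)$, outside an event of probability $e^{-z}/2$. Finally, $M^2\le C\gamma^{-1/2}$.

(b) For $m\ge0$, apply (a) to the $2^m$ dyadic subintervals of $I$ of generation $m$, with $z+2m+1$ in place of $z$. With probability at least $1-e^{-z}$, all these intervals satisfy

$$|J|A(J,\delta)\le C(m+1)2^{-m/2}\sqrt\gamma\,(\delta\sqrt q+q).$$

Up to a null set, any subinterval of $I$ is a disjoint union of dyadic intervals, at most two from each generation. Since $J\mapsto|J|U_J$ is countably additive, summation gives (b).

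(c) We may assume $q\le1$, since $A\le2$. Let $t_0$ be the left endpoint of $I$, and put $\gamma_0=q^{2/3}$ and $I_0=[t_0,t_0+\gamma_0]$. For $t\in I$ and $\|v\|\le\delta$, set $v'=v+(t-t_0)e_1$. Then

$$U_{I_0}(\varepsilon-x^Tv')\le1\{\varepsilon-x^Tv\ge t\}\le U_{I_0}(\varepsilon-x^T(v'-\gamma_0e_1)).$$

The expectations of the two bounds differ by at most $\bar f\gamma_0$. Since $\|e_1\|=1$, we get

$$\big|(P_n-P)[1\{\varepsilon-x^Tv\ge t\}-U_{I_0}(\varepsilon)]\big|\le A(I_0,\delta+\gamma+\gamma_0)+\bar f\gamma_0.$$

Subtract the case $v=0$ and average over $t\in J$. This bounds $A(J,\delta)$ by twice the right side, for every $J\subset I$. An application of (a) to $I_0$ completes the proof. □

**Proof of Theorem 2:** By reflection, take $\tau\le1/2$, and put $q=(p+z)/n$. It suffices to obtain a failure probability of at most $Ce^{-z}$, because $z$ can then be increased by a constant.

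*Step 1: a basic inequality.* We work on the event (12), where $D_n\le C\sqrt q+\alpha$. If $c_0$ is small enough, (13) with a small fixed $\eta$ gives $\|\hat v\|\le1$ for all $\tau$.

Let $\tilde w$ be the $k$th smallest value of $\rho_\tau(y_i-x_i^T\beta^*(\tau))/\bar\tau$ in the contaminated sample. It maximizes $L_n(0,\cdot)$, and it satisfies $|H_w(\mu_\tau,\tilde w,\tau)-\lambda|\le D_n$. Since $H_{ww}(\mu_\tau,w,\tau)\ge c$ for $0\le w\le2W$, for small $c_0$ we obtain

$$|\tilde w-w_\tau|\le CD_n,\qquad\underline w/2\le\tilde w\le2W.$$

Now

$$L_n(\hat v,\tilde w)\le S_n(\hat v)\le S_n(0)=L_n(0,\tilde w).$$

Thus the function

$$\Delta=K_{\tau,\tilde w}(\varepsilon-\mu_\tau-x^T\hat v)-K_{\tau,\tilde w}(\varepsilon-\mu_\tau)$$

has $P_n'\Delta\ge0$, and so $P_n\Delta\ge-4W\alpha$.

For $\|v\|\le1$, condition (8) gives $E\min\{(x^Tv)^2,1\}\ge\nu^3\|v\|^2$. Using Lemma 2 and $|H_{tw}|\le\bar f$, we find

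$$P\Delta\le-c\|\hat v\|^2+\bar f\,|\tilde w-w_\tau|\,\|\hat v\|.$$

Let $I^\pm$ be the intervals in (16) for $w=\tilde w$. The two bounds on $\Delta$, together with $D_n^2\le C(q+\alpha)$, imply

$$\|\hat v\|^2\le C\{q+\alpha+A(I^-,\|\hat v\|)+A(I^+,\|\hat v\|)\}. \tag{17}$$

*Step 2: one block of levels.* Consider two kinds of blocks, each with an associated radius $r$:

- $\tau\in(\theta/2,\theta]$, where $\theta\le1/2$, with any $z'\ge z$ and $r=\{(p+z')/(n\theta)\}^{1/2}$;
- $\tau\in(0,\theta]$, where $\theta=q^{1/3}$, with $z'=z$ and $r=q^{1/3}$.

In both cases $q\le r^2$. By Lemma 2, $I^-\subset[\mu_0-C\theta,\mu_0+C\theta]$. The interval $I^+$ has length at least $c$ and lies in a fixed bounded interval. In a block of the first kind, we also have $|I^-|\ge c\theta$.

For each $m\ge1$ with $2^{m-1}r\le1$, apply Lemma 3 with $\delta=2^mr$ and with $z'+m$ in place of $z$. Use part (b) for $I^+$. For $I^-$, use (b) in a block of the first kind and (c) in the block of the second kind. Outside an event of probability $2e^{-z'}$,

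$$A(I^-,2^mr)+A(I^+,2^mr)\le C(m+1)2^mr^2$$

for all these $m$, all levels in the block and all contaminations.

If $2^{m-1}r<\|\hat v\|\le2^mr$, then (17) gives

$$\|\hat v\|^2\le C(q+\alpha)+C(m+1)2^{-m}\|\hat v\|^2.$$

Either $m$ is bounded by a constant, or the last term can be absorbed into the left side. Hence, throughout the block,

$$\|\hat v\|\le C(r+\sqrt\alpha). \tag{18}$$

For a single level, take the second kind of block if $\tau\le q^{1/3}$. Otherwise take the first kind, with $\theta=\tau$ and $z'=z$. This proves the last assertion of the theorem.

*Step 3: all levels.* Let $N$ be the largest integer with $2^{-N}\ge q^{1/3}$. Use the block $(0,q^{1/3}]$ and, for $1\le i\le N$, the blocks of the first kind with

$$\theta_i=2^{-i},\qquad z_i'=z+2\log\min(i,N+1-i).$$

These blocks cover $(0,1/2]$, and $\sum_ie^{-z_i'}\le Ce^{-z}$.

In block $i$ we have $\bar\tau\le2^{-i}$, so its radius satisfies

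$$r_i^2\le C\,\frac{p+z+\log\log(1/\bar\tau)}{n\bar\tau}.$$

It also satisfies

$$r_i^2\le q^{2/3}\,2^{i-N}\{1+2\log(N+1-i)\}\le Cq^{2/3}.$$

In the remaining block, $r=q^{1/3}\le(q/\bar\tau)^{1/2}$. Therefore (18) implies (9). □

**Proof of Theorem 3:** By reflection we may assume $\tau_0<1$. For (ii), this also uses the fact that $G(-\cdot)$ has the same law as $G$.

Put $r=(n\bar\tau)^{-1/2}$ in case (i) and $r=n^{-1/3}$ in case (ii). Then $r\to0$ and $r\ge n^{-1/2}$. By Theorem 2, $\hat b=\hat v/r=O_P(1)$. We omit the index $\tau$ from $\mu,w,h,g,j,\Gamma$, and we define

$$\Delta_b=K_{\tau,w}(\varepsilon-\mu-rx^Tb)-K_{\tau,w}(\varepsilon-\mu),\qquad G_n(b)=r^{-2}(P_n-P)\Delta_b,$$

$$\chi=1\{l_\tau\le\varepsilon\le u_\tau\},\qquad\zeta_n=r^{-1}(P_n-P)\chi=O_P\big(1/(r\sqrt n)\big).$$

*Step 1: local expansion.* Expand $H(\mu+t,w+s,\tau)$ to second order in $(t,s)$. For $|s|\le\underline w$, the remainder is at most $(t^2+s^2)\omega(|t|+|s|)$, where $\omega$ is bounded, does not depend on $\tau$, and tends to zero at zero. This follows from the joint continuity of the second derivatives and the boundedness of $H$. By dominated convergence, uniformly for bounded $(b,s)$,

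$$EH(\mu+rx^Tb,w+rs,\tau)-H(\mu,w,\tau)=\lambda rs+r^2\{-\tfrac12hb^T\Sigma b+gs\bar x^Tb+\tfrac12js^2\}+o(r^2).$$

By (3), $(K_{\tau,w+rs}-K_{\tau,w})(\varepsilon-\mu-rx^Tb)$ is an integral from $w$ to $w+rs$ of indicators of slabs. Each slab differs from $\{\chi=1\}$ on a set of probability $O(r)$. The empirical process on the VC class $\mathcal S$ is asymptotically equicontinuous. Applying $P_n-P$ to the integral therefore gives $rs\{r\zeta_n+o_P(n^{-1/2})\}$.

Since $k/n-\lambda=o(r)$, we obtain, uniformly for bounded $(b,s)$,

$$r^{-2}\{L_n(rb,w+rs)-L_n(0,w)\}=\tfrac12hb^T\Sigma b-G_n(b)-s(g\bar x^Tb+\zeta_n)-\tfrac12js^2+o_P(1).$$

The left side is concave in $s$. The quadratic on the right has curvature bounded away from zero, and its maximizer is $O_P(1)$ uniformly for bounded $b$. By concavity, the maximizers of the left side are also uniformly $O_P(1)$. We may thus maximize both sides over $s$. Subtracting the result at $b=0$ gives, uniformly for bounded $b$,

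$$r^{-2}\{S_n(rb)-S_n(0)\}=\tfrac12b^T\Gamma b-G_n(b)+\frac gj\zeta_n\bar x^Tb+o_P(1). \tag{19}$$

*Step 2: tightness of $G_n$.* Write $G_n(b)=\sqrt n(P_n-P)\phi_{n,b}$, where $\phi_{n,b}=r^{-2}n^{-1/2}\Delta_b$ and $|b|\le R$. By van der Vaart (1998, Theorem 19.28), such processes converge weakly to a tight Gaussian process if their covariances converge and the following conditions hold:

1. The classes have envelopes $\Phi_n$ with $P\Phi_n^2=O(1)$ and $P\Phi_n^21\{\Phi_n>\eta\sqrt n\}\to0$ for all $\eta>0$.
2. $\sup_{|b-b'|\le\delta_n}P(\phi_{n,b}-\phi_{n,b'})^2\to0$ whenever $\delta_n\to0$.
3. The uniform entropy integrals over $(0,\delta_n)$ tend to zero whenever $\delta_n\to0$.

Measurability follows from continuity in $b$. By (16), an envelope is

$$\Phi_n=r^{-2}n^{-1/2}w\sum_{\pm}\{U_{I^\pm}(\varepsilon+rR|x|)-U_{I^\pm}(\varepsilon-rR|x|)\}.$$

We have $|I^\pm|\ge c\bar\tau$ and $r^{-4}n^{-1}\min(r^2/\bar\tau,r)\le1$. Hence (14) and (15) give $P\Phi_n^2\le C$ and $P(\phi_{n,b}-\phi_{n,b'})^2\le C|b-b'|$. If $\tau_0=0$, then $\sup\Phi_n/\sqrt n\le C/(nr^2)\to0$. If $\tau_0>0$, then $\Phi_n\le C|x|$. This verifies conditions 1 and 2.

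The function $K_{\tau,w}$ is the positive part of a minimum of two affine functions. The classes are therefore VC-subgraph, with an index bounded in terms of $p$ alone. Condition 3 follows (van der Vaart and Wellner, 1996, Theorem 2.6.7 and Lemmas 2.6.15 and 2.6.18). Convergence of the covariances is checked in the next two steps.

*Step 3: case (i).* Here $r/\bar\tau\to0$. Put $\psi=\chi(\tau-1\{\varepsilon\le\mu\})/\bar\tau$, which equals $-K_{\tau,w}'(\varepsilon-\mu)$ almost surely. By (7),

$$P\psi=P\psi\chi=0,\qquad P\psi^2=\lambda/\bar\tau.$$

The remainder $\Delta_b-rx^Tb\,\psi$ is at most $Cr|x^Tb|/\bar\tau$ in absolute value. It vanishes unless $\varepsilon$ is within $r|x^Tb|$ of one of $l_\tau,\mu,u_\tau$. Together with (14), this gives

$$r^{-4}n^{-1}P(\Delta_b-rx^Tb\,\psi)^2\le CE\big[(x^Tb)^2\min(1,r|x^Tb|/\bar\tau)\big]\to0.$$

The covariances of $G_n$ therefore converge, and $G_n(b)=r^{-1}b^TP_n(x\psi)+o_P(1)$ for each $b$. By Step 2, this approximation is uniform for bounded $b$.

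The right side of (19) becomes $\frac12b^T\Gamma b-b^TZ_n+o_P(1)$, where

$$Z_n=r^{-1}P_n\{x\psi-(g/j)\bar x(\chi-\lambda)\}.$$

The vector $Z_n$ has mean zero and covariance $\Omega_\tau$. Comparing (19) at $\hat b$ and at $\Gamma^{-1}Z_n$ gives $\hat b=\Gamma^{-1}Z_n+o_P(1)$, which is (10).

Lindeberg's condition holds because $|\psi|/(nr)\le(n\bar\tau)^{-1/2}\to0$, the variable $\psi$ is independent of $x$, and $E|x|^2<\infty$. Hence $Z_n\Rightarrow N(0,\Omega_{\tau_0})$, and (i) follows.

*Step 4: case (ii).* Now $\tau_0=0$, $\zeta_n=o_P(1)$, and $P\phi_{n,b}=O(n^{-1/2})$. By (15), the part of $\phi_{n,b}$ coming from $I^+$ has second moment $O(r)$. In the part coming from $I^-$, substitute $\varepsilon=\mu+rs$ and put $J_n=[-\tau w/r,0]$. Then

$$P(\phi_{n,b}-\phi_{n,b'})^2=w^2E\int\{U_{J_n}(s-x^Tb)-U_{J_n}(s-x^Tb')\}^2f(\mu+rs)\,ds+o(1).$$

We have $|J_n|\to\kappa w_0$ and $w_0f(\mu_0)=\lambda$. By (14) and dominated convergence, this expression tends to (11). Polarization and Step 2 give $G_n\Rightarrow G$ on bounded sets.

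The variance in (11) is at most $C|b-b'|$. Dudley's entropy bound therefore gives continuous paths and $E\sup_{|b|\le R}G(b)\le C\sqrt R$. By Gaussian concentration, for large $R$,

$$P\Big(\sup_{R\le|b|\le2R}\{G(b)-\tfrac12b^T\Gamma_0b\}\ge0\Big)\le e^{-cR^3}.$$

Summation over dyadic shells proves that a maximizer exists and satisfies the stated tail bound.

A continuous Gaussian process on $\mathbb R^p$ whose increments between distinct points have positive variance has almost surely at most one maximizer (Kim and Pollard, 1990, Lemma 2.6). The same is true on a closed ball. Assumption X makes this result applicable here. Since $\hat b=O_P(1)$, equation (19) and the argmax theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2) give $\hat b\Rightarrow V$.

*Step 5: $V$ has a density.* We combine stationarity of increments with the Cameron–Martin theorem. Cattaneo et al. (2025) use these two tools to prove continuity of argmax distribution functions.

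Let $U=U_{[-\kappa w_0,0]}$, read as $1\{\cdot\ge0\}$ if $\kappa=0$. By (14), $G(b)$ can be represented as a constant multiple of the integral of $U(s-x^Tb)-U(s)$ against white noise with intensity $P(dx)\,ds$. Its Cameron–Martin space thus contains all functions

$$b\mapsto E\int\phi(x,s)\{U(s-x^Tb)-U(s)\}\,ds,\qquad\phi\in L^2(P(dx)\,ds).$$

Fix $R$, and take $\phi(x,s)=a^Tx\,1\{|x|\le T,\ |s|\le TR+\kappa w_0\}$. On the ball $B_R=\{|b|\le R\}$, the resulting function is $-a^TE[xx^T1\{|x|\le T\}]\,b$. The matrix is invertible for large $T$. Adding any linear function to $G$ on $B_R$ therefore produces an equivalent law.

Suppose that $P(V\in\mathcal E)>0$ for a bounded Borel set $\mathcal E$ of Lebesgue measure zero. Choose $R$ so that $\mathcal E+a\subset B_R$ whenever $|a|\le1$. Since $G$ has stationary increments, the maximizer of

$$G(b)+a^T\Gamma_0b-\tfrac12b^T\Gamma_0b$$

has the law of $V+a$. With positive probability, the maximizer of this process over $B_R$ therefore lies in $\mathcal E+a$.

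Let $V_R$ maximize $G(b)-\frac12b^T\Gamma_0b$ over $B_R$. By equivalence of the laws, $P(V_R\in\mathcal E+a)>0$ for every $|a|\le1$. But Fubini's theorem gives $\int P(V_R\in\mathcal E+a)\,da=0$, a contradiction. □

**Proof of Corollary 1:** The upper bound in (a) follows from Theorem 2. For the lower bound, apply Theorem 3(ii) with $\tau_n=1/n$, and note that $P(a^TV=0)=0$.

For (b), first let $n\bar\tau_n^3\to\infty$. Center at $a^T\beta^*(\tau_n)$ and divide by

$$\{a^T\Gamma_{\tau_n}^{-1}\Omega_{\tau_n}\Gamma_{\tau_n}^{-1}a/(n\bar\tau_n)\}^{1/2}.$$

Theorem 3(i) gives the limit $N(0,1)$ along every subsequence on which $\tau_n$ converges, and hence along the whole sequence.

If $n\bar\tau_n^3\not\to\infty$, Theorem 3(ii) applies along a subsequence. The limit $a^TV$ is nondegenerate, and its tails are lighter than those of any nondegenerate normal law. By the convergence of types theorem, no centering and scaling can give the limit $N(0,1)$. □
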